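# The Cost of Stability in Competitive Search with Randomized Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Publishers who compete for rankings revise their documents until the corpus reaches an equilibrium, and there may be none. We determine how much user utility a ranking function must give up to guarantee a pure Nash equilibrium. In our games, $n$ publishers compete for any number of queries, and each earns the utility that users draw from her document. For aspect-coverage utility with position discounts, no deterministic function with this guarantee does better in the worst case than a fixed order that ignores content. For top-$K$ results, the factor it loses is infinite. With randomization and summable discounts, the optimal factor is $(1+o(1))\ln\ln n$. It is attained by a new ranking function that maximizes user utility under random exponential weights. This function treats publishers symmetrically and induces an exact potential game for every monotone user utility, including coverage-based and novelty-based ones.

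## 1 Introduction

In *competitive search* [10], publishers adapt their documents to the ranking function. The function therefore affects both what users see and whether the corpus ever settles. A settled corpus is a pure Nash equilibrium of the publishers' game.

Reinman et al. [17] studied this game under search-results diversification. They found that the xQuAD and xMMR methods can produce either identical documents or no equilibrium. Their remedy, utility-induced ranking (UIR), guarantees an equilibrium for a single query, using a fixed priority among publishers to break ties. They left open the case of several queries, and asked whether randomized ranking can change the tradeoff between diversity and stability.

We address the two questions together. Call a ranking function *stable* if it guarantees an equilibrium however many queries the publishers compete for. Its *loss* is the worst-case ratio between the user utility of the best list and the utility it delivers. We find the least loss of a stable function.

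Randomization turns out to be essential. If users examine only the top $K$ of $n>K$ results, every stable deterministic function has infinite loss, while the best stable randomized function has loss $(1+o(1))\ln\ln n$. The lower bound uses queries with a single aspect, and the matching upper bound holds for every monotone diversity-based utility. Hence stability has an unavoidable cost, but diversification adds nothing to its leading term.

The upper bound rests on a simple idea. Multiply each publisher's utility by an independent exponential random variable, and select the list of largest weighted utility. Each publisher's expected *unweighted* utility then equals her marginal contribution to the expected *weighted* optimum, so the game has a potential. Capping the weights at a random level preserves this identity and reduces the loss to the optimal one.

*Paper organization.* Section 2 discusses earlier work. Sections 3 and 4 define the model and state the main theorem. Section 5 proves the lower bounds. Section 6 presents the new ranking function and analyzes its equilibria. Section 7 concludes, and Appendix A contains the remaining proofs.

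## 2 Related Work

In competitive recommendation, Ben-Porat and Tennenholtz [2] introduced the Shapley mediator, a stable randomized rule for displaying one item when providers seek exposure. They showed that its loss of user utility is unbounded. Yao et al. [22] bounded the inefficiency of top-$K$ recommendation without requiring a pure equilibrium. Yao et al. [23] obtained potential games by designing the creators' rewards. In our setting the engine controls only the displayed list.

In competitive search, Nachimovsky et al. [15] showed that competition for several queries can destroy equilibrium. Nachimovsky and Tennenholtz [14] restored it by adding documents to the corpus. Madmon et al. [11] obtained a potential game from linear randomized ranking, which places any given document first with probability at most $2/n$. Dekel et al. [6] observed a tension between stability and welfare in simulations of generative search. These papers reward rank or exposure, whereas we use the payoffs of [17].

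The closest work is that of Reinman et al. [17], whose user utilities we adopt. Weighted potentials with priority classes are known to be necessary for equilibrium existence in cost sharing, by Chen et al. [5] and Gopalakrishnan et al. [7]. Our Lemma 1 is the counterpart of their theorems for ranking, and we give a short direct proof. Our main contribution is to determine the best user utility attainable under this restriction.

We use several classical ideas. Payoffs that are marginal contributions to a potential appear in Hart and Mas-Colell [8] and, without transfers, in the egalitarian solution of Kalai and Samet [9]. Identity (4) is a variant of Owen's multilinear formula [16]. Lemma 2 combines the marginal-contribution property of welfare-maximizing mechanisms (see [18]) with Myerson's formula for information rent [13], which equals the expected allocation for exponential values. Theorem 6 follows the method of Vetta [21] and Roughgarden [19].

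## 3 Randomized Ranking Model

*Queries and documents.* The publishers are $N=[n]=\{1,\dots,n\}$, and publisher $i$ supplies a document $x_i$. A query has a distribution $P$ over aspects. The similarity of $x_i$ to aspect $a$ is $s_i^a=s(x_i,a)\in[0,1]$. An *input* consists of $P$ and all the values $s_i^a$.

*Ranking functions.* A *list* is a sequence of distinct elements of $N$. A *ranking function* maps each input to a distribution over lists. It may use the publishers' indices, so xQuAD, xMMR and UIR with lexicographic tie-breaking are all included. It is *anonymous* if it commutes with renaming the publishers. Lists may omit documents; Proposition 1 treats the case in which they may not.

### 3.1 User Utility Functions

Let $v(i\mid L)\in[0,1]$ be the expected user utility from document $i$ when it is placed directly after the list $L$. It depends only on $P$, the similarities of $i$, and the ordered similarities of the documents in $L$.

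**Definition 1 (Monotone user utility).** The function $v$ is *monotone* if $v(i\mid L')\ge v(i\mid L)$ whenever $L'$ is obtained from $L$ by deleting documents.

This is a deletion version of the swap condition in [17]. Given position discounts $1=d_1\ge d_2\ge\dots\ge0$, both of the following are monotone (with $\min\emptyset=1$):

$$v^{coverage}(i\mid L)=d_{|L|+1}\,\mathbb E_{a\sim P}\Big[s_i^a\prod_{j\in L}(1-s_j^a)\Big],$$

$$v^{novelty}(i\mid L)=d_{|L|+1}\,\mathbb E_{a\sim P}\Big[s_i^a\min_{j\in L}(s_i^a-s_j^a)^2\Big].$$

The utilities of [17] have $d_j\equiv1$. Top-$K$ results have $d_j=0$ for $j>K$. We write $D=\sum_{j\ge1}d_j$.

The coverage of a set $T$ of documents is $f(T)=\mathbb E_a[1-\prod_{x\in T}(1-s(x,a))]$, where copies of a document count as distinct elements. The function $f$ is increasing and submodular. The coverage utility is the discount times the marginal $f(x_i\mid L)=f(L\cup\{x_i\})-f(L)$.

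### 3.2 The Loss of a Ranking Function

Let $c_i(L)$ be the utility of $i$ given the documents that precede it in $L$, with $c_i(L)=0$ if $i\notin L$. For a ranking function $r$ and an input, put

$$g_i=\mathbb E_{L\sim r}[c_i(L)],\qquad W=\sum_i g_i,\qquad V=\max_L\sum_i c_i(L).$$

**Definition 2 (Loss).** The *loss* of $r$ is the least $\alpha\in[1,\infty]$ such that $W\ge V/\alpha$ on every input.

## 4 Randomized Ranking in Competitive Search

A *publisher game* specifies finitely many queries with probabilities $p_q$, a set $X_i$ of available documents for each publisher, and a similarity function. Each publisher chooses one document, which competes for all the queries. Her payoff at the profile $x$ is

$$u_i(x)=\sum_q p_q\,g_i^q(x).$$

We write $W(x)$ and $V(x)$ for the corresponding averages over queries. The best utility that any corpus supports is $V^*=\sup_xV(x)$.

A *Nash equilibrium* is a profile at which no publisher gains by changing her document. The engine may randomize, but publishers use pure strategies.

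**Definition 3 (Stable ranking function).** A ranking function is *stable* if every publisher game with finite sets $X_i$ has a Nash equilibrium under it.

**Theorem 1.** *Consider the coverage utility with a fixed discount sequence.*

1. *The least loss of a stable deterministic ranking function is $1/d_n$, which is infinite if $d_n=0$.*
2. *If $D<\infty$, the infimum of the losses of stable ranking functions is $(1+o(1))\ln\ln n$.*

*The upper bound in part 2 holds uniformly over all monotone user utilities, and is attained by an anonymous function.*

Table 1 lists the components of the proof, together with a guarantee for equilibrium corpora.

**Table 1: Overview of the results.**

| Ranking function | User utility | Guarantee | Result |
|---|---|---|---|
| Best stable deterministic | Coverage | Loss $1/d_n$ | Theorem 2 |
| Any stable | Coverage, $D<\infty$ | Loss $\ge(1-o(1))\ln\ln n$ | Theorem 3 |
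| Exponentially weighted | Any monotone | Exact potential | Theorem 4 |
| Exponentially weighted | Any monotone | Loss $\le(1+o(1))\ln\ln n$ | Theorem 5 |
| Exponentially weighted | Coverage | Equilibria within $(4+o(1))\ln\ln n$ of $V^*$ | Theorem 6 |

## 5 Stability and Loss Analysis

### 5.1 The Structure of Stable Ranking Functions

A *rectangle* for publishers $i\ne j$ consists of four inputs. They are obtained by giving each of $i,j$ two alternative similarity vectors, labeled $\pm1$, and fixing everything else. Its *interactions* are

$$\Delta_k=\sum_{\sigma_i,\sigma_j\in\{\pm1\}}\sigma_i\sigma_j\,g_k(\sigma_i,\sigma_j),\qquad k\in\{i,j\}.$$

**Lemma 1.** *A ranking function is stable if and only if there are an ordered partition of $N$ into classes and weights $\omega_i>0$ such that every rectangle satisfies:*

- *$\Delta_i/\omega_i=\Delta_j/\omega_j$ if $i$ and $j$ are in the same class;*
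- *$\Delta_i=0$ if the class of $i$ precedes that of $j$.*

The proof combines queries so that any violation becomes a cyclic version of matching pennies. It appears in Appendix A.1.

For the rest of this section, take the coverage utility and a stable function of finite loss $\alpha$. We use inputs with one aspect. Given numbers $s_i\in(0,1]$ and $S\subseteq N$, give similarity $s_i$ to each $i\in S$ and similarity zero to everyone else. Denote the resulting quantities by $g_i(S)$ and $V(S)$, and put $e_i(S)=g_i(S)/s_i$ for $i\in S$.

A document of similarity zero earns nothing. Hence Lemma 1 gives, for distinct $i,j\in S$,

$$\begin{aligned}\frac{g_i(S)-g_i(S\setminus j)}{\omega_i}&=\frac{g_j(S)-g_j(S\setminus i)}{\omega_j}&&\text{within a class,}\\ g_i(S)&=g_i(S\setminus j)&&\text{if $i$ is in an earlier class.}\end{aligned}\tag{1}$$

Since $e_i(S)$ is at most the expected discount of the position of $i$,

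$$0\le e_i(S)\le1,\qquad\sum_{i\in S}e_i(S)\le D.\tag{2}$$

Finally, suppose that $s_1,\dots,s_k$ increase geometrically with ratio $\rho>1$. Then $V([k])\ge s_k$, while publishers $1,\dots,k-1$ together earn at most $s_k/(\rho-1)$. Therefore

$$e_k([k])\ge\frac1\alpha-\frac1{\rho-1}.\tag{3}$$

### 5.2 Stability and Loss under Deterministic Ranking

**Theorem 2.** *For the coverage utility, every stable deterministic ranking function has loss at least $1/d_n$. Ranking by publisher index is stable and attains this bound.*

*Proof.* Under ranking by index, a publisher's payoff is unaffected by later publishers. Choosing best responses in index order gives an equilibrium. Also $W\ge d_nf(N)\ge d_nV$.

For the lower bound, label the publishers in class order and let $\Omega=\max_{i,j}\omega_i/\omega_j$. Let $\gamma$ be the least gap between distinct members of $\{0,d_1,\dots,d_n\}$. Fix $\rho>2\Omega/\gamma$ and $0<\eta<\gamma/(2n)$, and set $s_k=\eta\rho^{k-n}$. The function is deterministic and $\sum_ks_k\le n\eta$. Thus $e_i(S)\in[d-n\eta,d]$, where $d$ is the discount of the position of $i$, or zero if $i$ is omitted.

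We claim that for $k<j$,

$$|e_k([j])-e_k([j-1])|\le\Omega n\eta\rho^n.$$

If the classes differ, the left side is zero by (1). Otherwise, (1) and $0\le g_k\le s_k$ give

$$|e_j([j])-e_j([j]\setminus k)|\le\Omega s_k/s_j<\gamma/2.$$

The two discounts that $j$ receives therefore differ by less than $\gamma$, so they are equal. This improves the last bound to $n\eta$. Applying (1) again proves the claim.

Combining the claim with (3), every $k$ satisfies

$$e_k(N)\ge\frac1\alpha-\frac1{\rho-1}-\Omega n^2\eta\rho^n.$$

Some publisher is in position $n$ or is omitted, and for her $e_k(N)\le d_n$. Letting $\eta\to0$ and then $\rho\to\infty$ gives $d_n\ge1/\alpha$. ∎

Each of xQuAD, xMMR and UIR puts a document of maximum expected similarity first, so its loss for coverage is at most $D$. By Theorem 2, none of them is stable for top-$K$ results with $K<n$. In particular, the single-query guarantee for UIR does not extend to several queries.

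### 5.3 Stability and Loss under Randomized Ranking

**Theorem 3.** *For the coverage utility with fixed discounts and $D<\infty$, every stable ranking function has loss at least $(1-o(1))\ln\ln n$.*

The proof finds many publishers of nearly equal weight and evaluates their potential in two ways. Limited user attention bounds the potential from above, and small loss bounds it from below.

*Proof.* Fix $\varepsilon\in(0,1/2)$ and an integer $K$. Let $m=\lceil(D+2)\ln\ln n\rceil$ and $\rho=m+1$. Sort the publishers by class, and within each class by increasing weight. Say that $j$ is *far after* $i$ if she is in a later class, or in the same class with $\omega_j\ge\rho^2\omega_i$. Build a chain by starting with the first publisher and repeatedly taking the first publisher far after the current one.

*Case 1: the chain has at least $m$ members.* Label the first $m$ members $1,\dots,m$, and put $s_k=\rho^{k-m}$. For $k<j$, equation (1) gives

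$$|e_k([j])-e_k([j-1])|\le\rho^{-2(j-k)}s_j/s_k=\rho^{-(j-k)}.$$

Together with (3), this yields $e_k([m])\ge1/\alpha-2/m$. Summing over $k$ and using (2), we obtain $\alpha\ge m/(D+2)\ge\ln\ln n$.

*Case 2: the chain is shorter.* It divides $N$ into fewer than $m$ blocks. Each block lies in one class, and its weights are within a factor $\rho^2$. Divide each block into $\lceil2\ln\rho/\ln(1+\varepsilon)\rceil$ parts whose weights are within a factor $1+\varepsilon$. For large $n$, some part $A$ has $M\ge\sqrt n$ members. Label them $1,\dots,M$, rescale their weights to lie in $[1,1+\varepsilon]$, and set

$$s_i=\frac1{\ln(i+B)},\qquad B=e^{1/\varepsilon^2}.$$

There is a function $\Phi$ on the subsets of $A$ with $\Phi(\emptyset)=0$ and

$$\Phi(S)-\Phi(S\setminus i)=g_i(S)/\omega_i\qquad(i\in S).$$

Indeed, by (1) and induction on $|S|$, the value $\Phi(S\setminus i)+g_i(S)/\omega_i$ does not depend on $i$.

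Give each $i\in A$ an independent exponential lifetime of rate $\nu_i>0$, and let $S_t$ be the set alive at time $t$. The expectation $\mathbb E\,\Phi(S_t)$ is multilinear in the survival probabilities $e^{-\nu_it}$. Differentiating it in $t$ and integrating gives

$$\Phi(A)=\int_0^\infty\mathbb E\Big[\sum_{i\in S_t}\frac{\nu_i\,g_i(S_t)}{\omega_i}\Big]dt.\tag{4}$$

First take $\nu_i=1/s_i$. By (2), the integrand is at most $D\Pr[S_t\ne\emptyset]$. For $t>1$, this probability is at most $\sum_{i\ge1}(i+B)^{-t}\le B^{1-t}/(t-1)$. Splitting the integral at $1+\varepsilon$,

$$\Phi(A)\le D\Big(1+\varepsilon+\frac{B^{-\varepsilon}}{\varepsilon\ln B}\Big)\le D(1+2\varepsilon).\tag{5}$$

Next take $\nu_i=1$. The integrand is now at least $\mathbb E\,V(S_t)/((1+\varepsilon)\alpha)$. For $t\le(\ln M)/(1+\varepsilon)$, consider the first $\lfloor e^{(1+\varepsilon)t}\rfloor$ publishers. The number of them alive is binomial with mean at least $e^{\varepsilon t}-1$. Once $t$ exceeds a constant $t_0(\varepsilon,K)$, two things hold:

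- at least $K$ of them are alive with probability at least $1-\varepsilon$, by Chebyshev's inequality;
- their similarities all lie between $1/((1+2\varepsilon)t)$ and $\varepsilon^2$.

Write $D_K=d_1+\dots+d_K$. Listing $K$ survivors shows that

$$\mathbb E\,V(S_t)\ge\frac{(1-\varepsilon)(1-\varepsilon^2)^KD_K}{(1+2\varepsilon)t}.$$

Integrate over $t_0\le t\le(\ln M)/(1+\varepsilon)$ and compare with (5):

$$\alpha\ge\frac{D_K}{D}\cdot\frac{(1-\varepsilon)(1-\varepsilon^2)^K}{(1+\varepsilon)(1+2\varepsilon)^2}\,\big(\ln\ln n-O_{\varepsilon,K}(1)\big).$$

None of the constants depends on the ranking function. Let $n\to\infty$, then $\varepsilon\to0$, and then $K\to\infty$. ∎

## 6 Exponentially Weighted Ranking

We now match Theorem 3 for an arbitrary monotone user utility. Algorithm 1 defines *exponentially weighted ranking* (EWR) with a cap $\tau\in(0,\infty]$.

> **Algorithm 1: EWR with cap $\tau$.**
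>
> 1. Draw independent exponential variables $z_1,\dots,z_n$ of mean one, and set $y_i=\min(z_i,\tau)$.
> 2. Choose uniformly among the permutations $\pi$ that maximize $\sum_iy_ic_i(\pi)$.
> 3. Start with an empty list $L$ and scan the documents in the order $\pi$. If $z_i<\tau$, append $i$ with probability $c_i(\pi)/v(i\mid L)$, reading $0/0$ as $1$. Otherwise skip $i$.
> 4. Output $L$.

When $i$ is scanned, $L$ is a sublist of her predecessors in $\pi$. By monotonicity, the ratio in step 3 is therefore at most one. The ratio cancels any gain that $i$ would obtain from omissions above her, so

$$\mathbb E[c_i(L)\mid z,\pi]=c_i(\pi)\,\mathbf 1[z_i<\tau].\tag{6}$$

For $\tau=\infty$, the output is simply $\pi$.

Let $G(y)=\max_L\sum_iy_ic_i(L)$. Appending documents cannot decrease this sum, so the permutation in step 2 attains $G(y)$.

**Lemma 2.** *Under EWR with any cap,*

$$g_i=\mathbb E\,G(y)-\mathbb E\,G(0,y_{-i}),$$

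*and the second term does not depend on document $i$.*

*Proof.* If $i$ has weight zero, deleting her from a list cannot decrease its weighted utility. Thus $G(0,y_{-i})$ is a maximum over lists that omit $i$, which proves the second assertion.

Fix $y_{-i}$ and let $h(t)=G(t,y_{-i})$. This is a maximum of finitely many affine functions with slopes $c_i(\pi)$. For all but finitely many $t$, every maximizing permutation has $c_i(\pi)=h'(t)$. By (6), the conditional payoff of $i$ is

$$\int_0^\tau h'(t)e^{-t}dt=\int_0^\tau h'(t)\Pr[z_i>t]\,dt=\mathbb E\,h(y_i)-h(0).$$

Averaging over $y_{-i}$ completes the proof. ∎

Let $H_n=\sum_{j\le n}1/j$, and recall that $\mathbb E\max_iz_i=H_n$.

**Theorem 4.** *Let $v$ be monotone, and draw the cap from any distribution that does not depend on the input. Then EWR is anonymous, and every game it induces has the exact potential*

$$\Psi(x)=\sum_qp_q\,\mathbb E\,G^q(y;x),\qquad0\le\Psi(x)\le H_nV(x).$$

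*That is, a unilateral deviation changes $\Psi$ and the deviator's payoff by the same amount. An equilibrium exists if the sets $X_i$ are finite, or if they are compact metric spaces and $v$ is continuous in the documents.*

*Proof.* The algorithm treats publishers symmetrically. By Lemma 2, $\Psi(x)-u_i(x)$ does not depend on $x_i$, so $\Psi$ is an exact potential. The bounds follow from $0\le G(y)\le V\max_iz_i$. Every maximizer of $\Psi$ is an equilibrium. In the compact case, $\Psi$ is continuous by dominated convergence, so a maximizer exists. ∎

The compact case includes the embedding model of [17], with either utility and any aspect distribution.

It remains to choose the cap. For $\varepsilon\in(0,1/2]$, put

$$\Lambda=\ln(H_n/\varepsilon^2),\qquad\alpha_\varepsilon=\frac{\Lambda}{1-3\varepsilon/2}.$$

Let $\mathrm{EWR}_\varepsilon$ draw $\tau$ from $[\varepsilon,H_n/\varepsilon]$ with density $1/(\Lambda\tau)$.

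**Theorem 5.** *For every monotone user utility, $\mathrm{EWR}_\varepsilon$ has loss at most $\alpha_\varepsilon$. For large $n$ and $\varepsilon=1/\ln\ln n$, this is $\ln\ln n+2\ln\ln\ln n+O(1)$.*

*Proof.* Fix an input and $z$, and define

$$R(\tau)=\max_\pi\sum_i\min(z_i/\tau,1)\,c_i(\pi).$$

Its maximizers are those of step 2. On $[\varepsilon,H_n/\varepsilon]$, the function $R$ is a maximum of finitely many Lipschitz, piecewise smooth functions. So for almost every $\tau$, every maximizer $\pi$ satisfies

$$-\tau R'(\tau)=\sum_{i:z_i<\tau}\frac{z_i}{\tau}c_i(\pi)\le\sum_{i:z_i<\tau}c_i(\pi).$$

By (6), the right side is the expected utility delivered given $\tau$, $z$ and $\pi$. Integrating against $d\tau/\tau$ and taking expectations,

$$\Lambda W\ge\mathbb E\,R(\varepsilon)-\mathbb E\,R(H_n/\varepsilon).$$

Evaluating $R(\varepsilon)$ at a fixed permutation that attains $V$ gives

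$$\mathbb E\,R(\varepsilon)\ge\frac{1-e^{-\varepsilon}}{\varepsilon}V\ge(1-\varepsilon/2)V.$$

Also $R(\tau)\le V\max_iz_i/\tau$, so $\mathbb E\,R(H_n/\varepsilon)\le\varepsilon V$. Hence $\Lambda W\ge(1-3\varepsilon/2)V$. ∎

Theorems 2–5 together prove Theorem 1. As a numerical example, $\varepsilon=1/4$ gives a loss below $10$ for $n=10^9$.

### 6.1 The Quality of Equilibrium Corpora

Small loss means that the engine makes good use of a given corpus. We next show that the corpora publishers choose also give good aspect coverage.

A distribution over profiles is a *coarse correlated equilibrium* if $\mathbb E\,u_i(x)\ge\mathbb E\,u_i(x_i',x_{-i})$ for all $i$ and $x_i'\in X_i$. This includes all Nash equilibria and, in finite games, the limit distributions of no-regret learning.

**Lemma 3.** *For the coverage utility with any discounts, EWR with a finite cap $\tau$ satisfies, for all profiles $x$ and $x^*$,*

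$$\sum_iu_i(x_i^*,x_{-i})\ge\tau e^{-\tau}\big(V(x^*)-3V(x)\big).$$

The proof, in Appendix A.2, inserts each deviating document at the position it holds in an optimal list for $x^*$.

**Theorem 6.** *For the coverage utility with any discounts and $\varepsilon=1/\ln\ln n$, every coarse correlated equilibrium under $\mathrm{EWR}_\varepsilon$ satisfies*

$$\mathbb E\,W(x)\ge\frac{V^*}{(4+o(1))\ln\ln n}.$$

*For fixed discounts with $D<\infty$, no stable function has such a guarantee with a constant below $1$ in place of $4$.*

*Proof.* The mean of $\tau e^{-\tau}$ is $\kappa/\Lambda$, where $\kappa=e^{-\varepsilon}-e^{-H_n/\varepsilon}=1-o(1)$. For any $x^*$, the equilibrium condition, Lemma 3 and Theorem 5 give

$$\mathbb E\,W(x)\ge\mathbb E\sum_iu_i(x_i^*,x_{-i})\ge\frac\kappa\Lambda\big(V(x^*)-3\alpha_\varepsilon\mathbb E\,W(x)\big).$$

Thus $V^*\le(\Lambda/\kappa+3\alpha_\varepsilon)\,\mathbb E\,W(x)$. The last assertion follows from Theorem 3 by giving each publisher a single available document. ∎

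*Convergence of learning dynamics.* Suppose that publishers move one at a time, in any order, and that each move gains at least $\delta$. By Theorem 4, there are at most $H_nV^*/\delta$ moves. This bound does not depend on the number of queries or on the embedding dimension. The convergence reported for UIR in [17] was empirical and concerned one query.

### 6.2 Full Rankings and Computation

EWR with a finite cap omits documents. For top-$K$ coverage, omissions can be avoided at a constant additive cost, if anonymity is not required. Theorem 1 then also holds for functions that must return a permutation.

**Proposition 1.**

1. *For the coverage utility with $d_K>0=d_{K+1}$ and $n>K$, some stable function always returns a permutation and has loss at most $\alpha_\varepsilon+1/d_K$.*
2. *For every monotone utility, EWR with $\tau=\infty$ always returns a permutation and has loss at most $2\ln(2n)$.*

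Step 2 of Algorithm 1 is an exact optimization, which can be computationally hard. For undiscounted top-$K$ coverage it can be replaced by a linear program.

**Proposition 2.** *Consider the coverage utility with $d_j=\mathbf 1[j\le K]$, on rational inputs with finitely many aspects. There is a stable function of loss at most $\frac85\alpha_\varepsilon$ which, after drawing $\tau$ and $z$, solves one polynomial-size linear program with objective determined by $y$ and then runs in polynomial time. The polynomials do not depend on $K$.*

The proofs appear in Appendices A.3 and A.4.

## 7 Conclusions and Future Work

When publishers compete for several queries and users attend to few results, stability has an unavoidable cost. A deterministic engine can guarantee no more than a fixed order does. A randomized engine needs to lose only a factor $(1+o(1))\ln\ln n$, for any monotone notion of diversity, and can ensure that better-response dynamics converge.

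Our lower bounds concern functions that rank each query from its own similarity values, and they use the freedom to choose similarities and strategy sets. They do not exclude better guarantees for a particular embedding geometry, or for engines that use history or information from other queries. Two further questions are the exact constant in Theorem 6 and an efficient implementation for general discounts.

## A Omitted Proofs

### A.1 Lemma 1

*Part 1: sufficiency.* The two conditions are preserved by averaging over queries. By the second, a publisher's gain from a deviation does not depend on the documents of later classes.

Fix the documents outside one class. By the first condition, the payoffs $u_i/\omega_i$ within the class have equal interactions on every two-player, two-strategy subgame. This is the criterion of Monderer and Shapley [12, Corollary 2.9] for an exact potential, so the game within the class has an equilibrium. Choosing such equilibria in class order gives an equilibrium of the whole game.

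*Part 2: necessity.* Give each publisher two documents, labeled $\sigma_i=\pm1$. For a rectangle of $i,j$, create two equally likely queries, each with its own aspects. At the profile $\sigma$, the first presents the corner $(\sigma_i,\sigma_j)$ of the rectangle, and the second presents $(-\sigma_i,-\sigma_j)$. For these queries, both documents of every other publisher have the similarities fixed in the rectangle.

Together, the two queries pay $k\in\{i,j\}$ a constant plus $\sigma_i\sigma_j\Delta_k/2$. They do not affect the incentives of other publishers. Exchanging the labels of $i$ in the rectangle negates both interactions.

Let $E_{ij}\subseteq\mathbb R^2$ be the span of the vectors $(\Delta_i,\Delta_j)$. Choose any vector $(J_{ij},J_{ji})\in E_{ij}$ for each pair. By combining finitely many queries with suitable probabilities, we obtain a game with

$$u_i=\sigma_i\sum_{j\ne i}J_{ij}\sigma_j,$$

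up to a common positive factor and terms independent of $\sigma_i$.

A vector in $E_{ij}$ with strictly opposite signs would give matching pennies, which has no equilibrium. So stability implies that $E_{ij}$ is spanned by one vector $(w_{ij},w_{ji})\ge0$, possibly zero.

We claim that every cycle of $m\ge3$ distinct publishers, labeled $1,\dots,m$ cyclically, satisfies

$$\prod_kw_{k,k+1}=\prod_kw_{k,k-1}.\tag{7}$$

Suppose not. Reversing the cycle if necessary, assume the left side is larger. Choose $\beta_k>w_{k,k-1}/w_{k,k+1}$ with $\prod_k\beta_k=1$, and then $t_k>0$ with $t_k=\beta_kt_{k-1}$ cyclically. Thus $t_kw_{k,k+1}>t_{k-1}w_{k,k-1}$.

Use the vector $t_k(w_{k,k+1},w_{k+1,k})$ for the pair $(k,k+1)$, negated when $k=m$, and use zero for all other pairs. Each publisher on the cycle now gives more weight to her successor than to her predecessor. An equilibrium would need $\sigma_k=\sigma_{k+1}$ for $k<m$ and $\sigma_m=-\sigma_1$, which is impossible. This proves (7).

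Draw an arc $i\to j$ when $w_{ij}>0$. Take the strongly connected components as classes, ordered so that arcs between classes point to earlier ones. This gives the second condition.

Within a class, every arc lies on a directed cycle, so its reverse is also an arc, by (7) or because the cycle has length two. By (7) again, the ratios $w_{ij}/w_{ji}$ multiply to one around every cycle. They can therefore be written as $\omega_i/\omega_j$ with positive weights. Pairs with no arc have zero interactions, so the first condition follows. ∎

### A.2 Lemma 3

By linearity it suffices to consider one query. Draw $y$ and $\pi$ as in Algorithm 1 for the profile $x$. Let $\pi^*$ be a permutation attaining $V(x^*)$. Let $T_k$ and $T_k^*$ be the sets of the first $k$ documents of $\pi$ and $\pi^*$. Put $\delta_k=d_k-d_{k+1}$ for $k<n$, and $\delta_n=d_n$. Then

$$\sum_k\delta_kf(T_k^*)=V(x^*),\qquad\sum_k\delta_kf(T_k)\le V(x).$$

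Fix $i$, let $j$ be her position in $\pi^*$, and write $h(t)=G(t,y_{-i};x_i^*,x_{-i})$. We claim that

$$h(\tau)\ge G(y;x)-y_ic_i(\pi)-y_{\pi(j)}c_{\pi(j)}(\pi)+\tau\sum_{k\ge j}\delta_kf(x_i^*\mid T_k).\tag{8}$$

To see this, replace the document in position $j$ of $\pi$ by $x_i^*$, and delete $x_i$ if it is still present. No remaining document moves down. We may therefore bound the weighted utility of the new list from below using the old discounts, with $d_j$ for $x_i^*$. Write each discount as $d_l=\sum_{k\ge l}\delta_k$, and consider the coefficient of $\delta_k$.

Let $A$ be the remaining members of $T_k$. Without $x_i^*$, their marginals are at least what they were in $\pi$. If $k<j$, the insertion of $x_i^*$ does not affect them.

If $k\ge j$, let $A'\subseteq A$ be the members that precede $x_i^*$. The insertion contributes $\tau f(x_i^*\mid A')$. It reduces the marginals of the later members of $A$ by nonnegative amounts whose sum is $f(x_i^*\mid A')-f(x_i^*\mid A)$. All weights are at most $\tau$, so the net gain is at least $\tau f(x_i^*\mid A)\ge\tau f(x_i^*\mid T_k)$. Summing over $k$ and subtracting the contributions of the removed documents proves (8).

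The function $h$ is nondecreasing, and a weight equals $\tau$ with probability $e^{-\tau}$. Hence Lemma 2 gives

$$u_i(x_i^*,x_{-i})\ge e^{-\tau}\,\mathbb E[h(\tau)-h(0)].$$

It also gives $h(0)=G(0,y_{-i};x)\le G(y;x)$. Now apply (8) and sum over $i$. The map $i\mapsto j$ is a bijection, so each of the two subtracted terms sums to at most $\tau V(x)$. By submodularity, the last terms sum to at least

$$\tau\sum_k\delta_k\big(f(T_k^*)-f(T_k)\big)\ge\tau\big(V(x^*)-V(x)\big).$$

The lemma follows. ∎

### A.3 Proposition 1

*Part 1.* Let $F=[K]$ and $\eta=1/(1+\alpha_\varepsilon d_K)$. With probability $\eta$, begin with the empty list. Otherwise, begin with the output of $\mathrm{EWR}_\varepsilon$ on $N\setminus F$. In both cases append $F$ in index order, and then all remaining documents. These last documents are below position $K$ and earn nothing.

The publishers outside $F$ play a potential game that is unaffected by $F$. Fix an equilibrium for them, and let the members of $F$ choose best responses in index order. This gives an equilibrium.

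Let $V'$ be the best utility of a list that avoids $F$. Splitting an optimal list into its two sublists and using monotonicity gives $V\le V'+f(F)$. Hence

$$W\ge\frac{1-\eta}{\alpha_\varepsilon}V'+\eta d_Kf(F)=\frac{V'+f(F)}{\alpha_\varepsilon+1/d_K}\ge\frac{V}{\alpha_\varepsilon+1/d_K}.$$

*Part 2.* Let $Z=\max_iz_i$ and $b=\ln(2n)$. For the selected permutation,

$$G(z)\le b\sum_ic_i(\pi)+(Z-b)_+V.$$

We have $\mathbb E\,G(z)\ge V$ and $\mathbb E(Z-b)_+\le ne^{-b}=1/2$. Thus $V\le bW+V/2$. ∎

### A.4 Proposition 2

Let $Q$ be the polytope of vectors $c$ with $c_i=\sum_aP(a)t_{ia}$, where

$$0\le t_{ia}\le\mu_is_i^a,\qquad\sum_it_{ia}\le1,\qquad0\le\mu_i\le1,\qquad\sum_i\mu_i\le K.$$

It contains $c(L)$ for every list $L$. When $y_i=0$, the value $\max_{c\in Q}y\cdot c$ does not depend on document $i$, since we may set $\mu_i=0$.

Choose a vertex $(\mu,t)$ maximizing $y\cdot c$, and put $b_i=\frac58c_i\mathbf 1[z_i<\tau]$. Suppose we can deliver the expected utilities $b$ exactly. Then the proofs of Lemma 2 and Theorems 4 and 5 apply with $Q$ in place of the set of lists, all payoffs scaled by $5/8$, and $V$ replaced by $\max_{c\in Q}\sum_ic_i\ge V$. This gives stability and the stated loss. It remains to deliver $b$.

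For any $w\ge0$, a set $T$ of at most $K$ documents, listed in decreasing order of $w$, has weighted utility $\int_0^\infty f(\{i\in T:w_i>\theta\})\,d\theta$. This expression is increasing and submodular in $T$. Its multilinear extension at $\mu$ is

$$\sum_aP(a)\int_0^\infty\Big(1-\prod_{i:w_i>\theta}(1-\mu_is_i^a)\Big)d\theta\ \ge\ (1-1/e)\,w\cdot c,$$

by the inequality $1-\prod_i(1-p_i)\ge(1-1/e)\min(1,\sum_ip_i)$.

Given an efficiently evaluable extension of this kind, pipage rounding [1, 3] finds in polynomial time a set of size at most $K$ whose value is at least the extension's value at $\mu$. Since $1-1/e>5/8$, for any rational $w\ge0$ with $w\cdot b\ge1$ we can thus find a list with $w\cdot c(L)>1$.

We now follow Carr and Vempala [4]. With this separation oracle, the ellipsoid method [20] certifies in polynomial time that

$$\{w\ge0:\ w\cdot b\ge1,\ \ w\cdot c(L)\le1\text{ for all }L\}$$

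is empty, using polynomially many lists. By linear programming duality, there is a distribution over these lists and the empty list whose mean utility vector $\bar c$ satisfies $\bar c\ge b$, and it can be computed in polynomial time.

Draw a list $\pi$ from this distribution. Scan it as in Algorithm 1, appending $i$ to the output $L$ with probability $(b_i/\bar c_i)\,c_i(\pi)/v(i\mid L)$, and skipping $i$ if $b_ic_i(\pi)=0$. The expected utility of each document $i$ is then exactly $b_i$. ∎
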